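# BoostingPath: how much search can shorten an ensemble of Gaussian weak hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** Boosted models can be shortened by exploring many sequences of weak hypotheses, by pruning, and by refitting weights. We determine how much these devices can gain when the weak learner returns Gaussian score vectors with known, bounded means and covariances. Suppose that the answers to $N$ adaptive calls contain, with probability at least $1/2$, a combination of $T$ hypotheses that lies in a given target set and whose weights have Euclidean norm at most one. Then a single sequence, built without backtracking or reweighting, comes within $\epsilon$ of the target with fewer than $3T$ hypotheses and $\tilde O(NT/\epsilon)$ calls. The factor 3 drops to 2 if the hypotheses have mean zero, to 2 (plus a logarithmic number of hypotheses) if all calls have the same distribution, and to 1 if both conditions hold. No tree search with $N^{1+o(1)}$ calls improves the factors 2 and 3, and no constant factor holds for general non-Gaussian learners. The bounds count calls. The running time is also polynomial when there is one distribution and the target is a polyhedron.

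**Keywords** Boosting · Tree search · Ensemble pruning · Hypercontractivity

## 1 Introduction

The cost of evaluating a boosted model grows with the number of its weak hypotheses. The problem is most acute when hypotheses are generated at random, because training is then cheap but the model is long. Kocsis et al. (2013) addressed it with BoostingTree, which grows a tree of hypothesis sequences and uses the true performance measure to choose the ones to extend. They proved that the search eventually does as well as its base booster, and left open how fast such a search can approach the best model and how it compares with pruning.

Behind these questions is a more basic one: how much shorter than a single, well-built sequence can a model found by search be? We compare a single sequence with the strongest competitor available. The competitor makes $N$ adaptive calls to the weak learner, keeps every answer, and then selects the best $T$ answers and their weights with hindsight. The single sequence must accept or discard each answer at once, and may never change a weight.

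This paper answers the question for Gaussian weak learners with known distributions. The hypotheses may be informative and arbitrarily correlated across instances, and their distribution may depend on the current model. The performance measure is arbitrary, but the single sequence is allowed an error $\epsilon$ in each score, on the scale where the competitor's weights have norm at most one. Table 1 summarizes the results. A nonzero mean and a choice among distributions each cost one additional $T$, and both costs are unavoidable for tree search as well.

**Table 1** Length of a single sequence that matches, within $\epsilon$, the best $T$-term combination of $N$ answers of a Gaussian weak learner. The notation $\tilde O$ hides logarithmic factors.

| Weak learner | Mean zero | Arbitrary mean | Calls |
|---|---|---|---|
| One distribution | $T$ | $2T+\tilde O(1)$ | $\tilde O(N/\epsilon)$ |
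| Any family of distributions | $<2T$ | $<3T$ | $\tilde O(NT/\epsilon)$ |

Earlier work is reviewed in Sect. 2. Section 3 presents the algorithm, and Sect. 3.1 proves the upper bounds. The matching lower bounds are in Sect. 4, and Sect. 5 concludes.

## 2 Related work

Pruning of boosted ensembles was introduced by Margineantu and Dietterich (1997). Finding the best small ensemble is NP-hard in the worst case (Tamon and Xiang 2000; Nock 2002). Guarantees for general hypothesis classes rest on Maurey's sampling argument (Pisier 1981) or its greedy counterparts (Shalev-Shwartz et al. 2010). In our normalization they give length of order $T\epsilon^{-2}\log n$ on $n$ instances.

The closest result we know comes from lossy compression. Venkataramanan et al. (2014) showed that one greedy pass through a matrix of independent standard Gaussian entries attains the Gaussian distortion-rate function, and hence is asymptotically as good as exhaustive encoding. Reeves and Venkataramanan (2026) give finite-length bounds for such codes. These results concern squared error, and correspond to a special case of the top left entry of Table 1.

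Flamich et al. (2020) split a Gaussian vector into increments of roughly equal relative entropy and select each increment from random candidates. They tune the variances empirically and add a beam search. Theis et al. (2022) use diffusions for a similar purpose. We adopt the idea of splitting, and prove that suitable split points exist for every target.

Our potential is the probability that random further votes complete the model successfully. Potentials of this kind go back to boost-by-majority (Freund 1995) and drifting games (Schapire 2001), and in continuous time to Föllmer (1985). Our lower bounds control every node that a search reveals, as Addario-Berry and Maillard (2020) do for random energy models. One of the hard instances asks for a codeword with symbols in random lists, an idea used by Yamakawa and Zhandry (2022).

## 3 The BoostingPath algorithm

We identify a hypothesis with its vector of scores on $n$ instances. A model is a weighted sum of hypotheses, and its *length* is the number of terms. The weak learner is called with a constraint $c$, which may also encode the current model or the instance weights. All strategies and parametrizations are taken to be measurable.

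**Assumption 1** Given the past, a call with constraint $c$ returns a draw from $\mathcal N(\mu_c,K_c)$. The parameters are known, $\|\mu_c\|_\infty\le1$, and the diagonal entries of $K_c$ are at most 1.

The learner is *centered* if all $\mu_c$ vanish, and *fixed* if there is only one constraint. For example, let the label of instance $i$ depend on a latent vector $s_i$, and let a random feature have values $\langle\theta,s_i\rangle+\xi_i$ with Gaussian loadings $\theta$ and Gaussian noise $\xi_i$. Given the latent vectors, and after scaling, these features form a fixed learner. Several groups of such features give several constraints.

The goal is described by a closed *target* $G\subseteq\mathbb R^n$, chosen before any call is made. Let $G^\epsilon$ be the set of points within $\ell_\infty$-distance $\epsilon$ of $G$. In ranking, $G$ may consist of the score vectors with NDCG at least $\nu$ that separate differently labelled documents of a query by at least $3\epsilon$. Every model in $G^\epsilon$ then has NDCG at least $\nu$.

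For $1\le T\le N$, we call $G$ *$(N,T)$-attainable* if some adaptive strategy for making $N$ calls has the following property. With probability at least $1/2$, its answers $h_1,\dots,h_N$ satisfy $\sum_jw_jh_j\in G$ for some $w$ with $\|w\|_2\le1$ and at most $T$ nonzero entries.

A *single-path algorithm* keeps one model. It either discards an answer for good or adds it to the model with a permanent weight.

We first describe the algorithm for a fixed, centered learner. Let $Z\sim\mathcal N(0,K)$, let $f:\mathbb R^n\to[0,1]$, and define
$$u(x,v)=\mathbb E f(x+\sqrt v\,Z).$$
If $f$ indicates the target, then $u(x,v)$ is the probability of reaching it from $x$ by adding random hypotheses whose squared weights sum to $v$. The algorithm tries larger and larger weights until some candidate multiplies this probability by a factor $b$.

It also uses a nonempty finite set $S\subset(0,1)$ of *checkpoints*, values of $v$ at which a step is compulsory. Write $\eta^2=\min S$. Given $B\ge2$ and $R\ge|S|$, put
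$$\ell=1+\ln(1/\eta^2),\qquad p=2\ln(30BR\ell).$$
The *levels* are the checkpoints together with the numbers $(1-1/(pR))^j\ge\eta^2$, $j\ge1$. Their number $J$ satisfies
$$J\le pR\ell,\qquad 30BJ\le pe^{p/2}\le e^p.\tag{1}$$

> **Parameters:** $f$ with $u(0,1)>0$, base $b\ge2$, checkpoints $S$, confidence $\delta$.
>
> **Initialization:** $R=\ln(8^{|S|}/u(0,1))$, $B=4b$, $m=\lceil30B\ln(J/\delta)\rceil$, $x=0$, $v=1$.
>
> For each level $v'$, in decreasing order:
>
> (a) Set $\alpha=\sqrt{v-v'}$. Set $t=1/8$ if $v'\in S$, and $t=b$ otherwise.
>
> (b) Draw up to $m$ candidates $z$. At the first one with $u(x+\alpha z,v')\ge t\,u(x,v)$, replace $(x,v)$ by $(x+\alpha z,v')$ and go to the next level.
>
> (c) If none was accepted, leave $(x,v)$ unchanged, and fail if $v'\in S$.

**Fig. 1** The BoostingPath algorithm

### 3.1 Theoretical results

The main difficulty is that small weights may barely change $u$, while large weights may improve it only with tiny probability. The first lemma shows that some intermediate weight works, whatever $f$ is.

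We use the hypercontractive inequality of Nelson (1973). Let $\xi,\xi'$ be independent standard Gaussian vectors and $P_\varrho g(\xi)=\mathbb E_{\xi'}g(\varrho\xi+\sqrt{1-\varrho^2}\,\xi')$. Then $\|P_\varrho g\|_p\le\|g\|_q$ whenever $1<q\le p$ and $\varrho^2\le(q-1)/(p-1)$.

**Lemma 1** *Let $B,p\ge2$, $R\ge1$ and $30Bk\le e^p$. Let $v_0>\dots>v_k>0$ satisfy $v_j\ge(1-1/(pR))v_{j-1}$. Suppose that $\theta=u(x,v_0)\ge e^{-R}$, and put $Y_j=u(x+\sqrt{v_0-v_j}\,Z,v_j)/\theta$. Then*
$$\sum_{j=1}^{k-1}\Pr(Y_j\ge B)+\Pr(Y_k\ge1/2)\ge\frac1{30B}.$$

*Proof* Only the marginal laws matter. We may therefore take $Y_j=u(X_j,v_j)/\theta$, where $X_0=x$ and $X_j=X_{j-1}+\sqrt{v_{j-1}-v_j}\,Z_j$ with independent copies $Z_j$ of $Z$. Then $(Y_j)$ is a martingale with $Y_0=1$.

Condition on a past with $Y_{j-1}<B$, and let $g(\xi)=f(X_{j-1}+\sqrt{v_{j-1}}K^{1/2}\xi)$. Then $\theta Y_j$ is distributed as $P_\varrho g(\xi)$ with $\varrho^2=1-v_j/v_{j-1}\le1/(pR)$. Take $q=1+1/R$. Since $0\le g\le1$, we have $\|g\|_q\le(\mathbb Eg)^{1/q}\le(B\theta)^{1/q}$. Hence, conditionally,
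$$\|Y_j\|_p\le B\theta^{-1/(R+1)}\le eB,\qquad \mathbb E[Y_j;Y_j>e^2B]\le\frac{(eB)^p}{(e^2B)^{p-1}}=e^{2-p}B.$$

Let $\tau$ be the first $j$ with $Y_j\ge B$, or $k$ if there is none. Summing over $j$ gives $\mathbb E[Y_\tau;Y_\tau>e^2B]\le ke^{2-p}B<1/4$. Also $\mathbb EY_\tau=1$ and $\mathbb E[Y_\tau;Y_\tau<1/2]\le1/2$. So the range $[1/2,e^2B]$ contributes at least $1/4$ to the mean, and
$$\Pr(Y_\tau\ge1/2)\ge\frac1{4e^2B}\ge\frac1{30B}.$$
This event implies one of the events in the statement. □

**Theorem 1** *For a fixed, centered Gaussian learner, BoostingPath draws $O(bR\ell\log^2(bR\ell/\delta))$ candidates. With probability at least $1-\delta$ it does not fail. Its output $x$ and its length $L$ then satisfy*
$$u(x,\eta^2)\ge e^{-R},\qquad L\le|S|+\frac{R-\ln8}{\ln b}.$$

*Proof* The potential can decrease only at checkpoints, and by a factor of at most 8 at each. So it never falls below $e^{-R}$.

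From any state, apply Lemma 1 to the levels down to the next checkpoint, as (1) permits. The probability that none of them yields an acceptance is at most $e^{-m/(30B)}\le\delta/J$. There are at most $J$ such states, and at most $mJ$ draws.

Just before the last step we have $1\ge u\ge u(0,1)\,b^{L-|S|}8^{1-|S|}$, which is the bound on $L$. □

Next we show that a successful search forces the initial potential to be large. From now on $\epsilon,\delta\in(0,1)$ and $\kappa=\ln(3nN/(\epsilon\delta))$. Set
$$M=1+\sqrt{2\ln(8nN)},\qquad\Gamma=\frac{3M\sqrt{\ln2n}}\epsilon,\qquad b=\frac{60(\Gamma+2)N}T=O\Big(\frac{\kappa N}{\epsilon T}\Big).$$

**Lemma 2** *Suppose Assumption 1 holds and $G$ is $(N,T)$-attainable. For the same strategy there is a nonrandom $w$, with at most $T$ nonzero entries and $\|w\|_2\le2$, such that*
$$\Pr\Big(\sum_jw_jh_j\in G^{\epsilon/3}\Big)>b^{-T}.$$

*Proof* With probability at least $1/4$, the strategy succeeds and all scores of all answers are at most $M$ in absolute value. On this event, round the successful weights independently and without bias to neighbouring multiples of $s=1/(\Gamma\sqrt T)$.

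By Hoeffding's inequality, a given score moves by more than $\epsilon/3$ with probability at most $2\exp(-2\epsilon^2\Gamma^2/(9M^2))=1/(2n^2)$. So some rounded vector $w$ gives a model in $G^{\epsilon/3}$. It has $\|w\|_2\le1+1/\Gamma\le2$ and $\|w/s\|_1\le(\Gamma+1)T$.

The number of such vectors is at most
$$\binom NT\,2^T\binom{\lfloor(\Gamma+2)T\rfloor}T\le\big(2e^2(\Gamma+2)N/T\big)^T.$$
Since $8e^2<60$, one of them succeeds with probability greater than $b^{-T}$. □

We shall use the following tail bound, valid for every covariance allowed by Assumption 1:
$$\Pr(\|Z\|_\infty>r_R)\le e^{-R}/2,\qquad r_R=\sqrt{2(R+\ln4n)}.\tag{2}$$

**Theorem 2** *Suppose Assumption 1 holds, the learner is fixed, and $G$ is $(N,T)$-attainable. There is a single-path algorithm that makes $O(N\kappa^5/\epsilon)$ calls and, with probability at least $1-\delta$, returns a model in $G^\epsilon$. Its length is at most $T$ if the learner is centered, and at most $2T+O(\log(2\kappa/\epsilon))$ in general.*

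*Proof* Take $w$ from Lemma 2, and put $a=\sum_jw_j$ and $\rho=\|w\|_2$. Then $\sum_jw_jh_j$ is distributed as $a\mu+\rho Z$, and $|a|\le\sqrt T\rho$. If $\rho=0$, the empty model suffices.

Otherwise let $f(z)$ indicate the event $a\mu+\rho z\in G^{\epsilon/3}$, so that $u(0,1)>b^{-T}$. We run BoostingPath with $\eta\le\epsilon/(6r_R)$ and multiply each weight by $\rho$. By Theorem 1 and (2), the output $x$ has $f(x+\eta z)=1$ for some $\|z\|_\infty\le r_R$. Therefore
$$a\mu+\rho x\in G^{2\epsilon/3}.\tag{3}$$

*Centered learner.* Use the base $b$ and the single checkpoint $\eta^2$, where $\eta=\epsilon/(6r_R)$. The model $\rho x$ lies in $G^\epsilon$, and Theorem 1 gives $L<1+T$.

*General learner.* Use the base $8b$ and
$$S=\{1-i/T:1\le i<T\}\cup\{2^{-i}/T:1\le i\le k\}.$$
Here $|S|<T+k$ and $R<T\ln b+(T+k)\ln8$, so $L\le2(T+k)$. Since $r_R^2=O(T(\kappa+k))$, the condition on $\eta^2=2^{-k}/T$ holds for some $k=O(\log(2\kappa/\epsilon))$.

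We produce the term $a\mu$ by choosing signs. Keep a deficit $D$, initially $a/\rho$, and let $\sigma\in\{-1,1\}$ be its current sign. An answer $h$ is offered as the candidate $z=\sigma(h-\mu)$, whose conditional law is $\mathcal N(0,K)$. On acceptance, add $\rho\sigma\alpha h$ to the model and replace $D$ by $D-\sigma\alpha$. The model always equals $a\mu+\rho x-\rho D\mu$.

We claim that $|D|\le\max(\sqrt T\,v,\sqrt v)$ throughout. This holds initially. No step passes over a checkpoint, so a step from $v$ to $v'$ has $\alpha^2\le\min(1/T,v')$. Consequently
$$\alpha\le\sqrt{v'},\qquad\sqrt T\,v-\alpha\le\sqrt T\,v',\qquad\sqrt v-\alpha\le\sqrt{v'}.$$
The new deficit has absolute value at most $\max(\alpha,|D|-\alpha)$, which proves the claim. At the end $|D|\le\eta$, and (3) shows that the model lies in $G^\epsilon$.

In both cases $R=O(T\kappa)$ and $\ell=O(\kappa)$, which gives the number of calls. □

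The extra calls can be traded for length. With a base equal to a small constant times $N/(T\kappa^4)$, at most $N$ calls are made. If $\ln(N/T)/\ln(2\kappa/\epsilon)\to\infty$, Theorem 1 shows that the two length bounds grow only by a factor $1+o(1)$ and an additive 1.

For a general learner the means cannot be pooled, since every call may have its own. We instead imitate the competitor's selected answers one at a time, each by a short sum with the correct mean and variance.

**Theorem 3** *Suppose Assumption 1 holds and $G$ is $(N,T)$-attainable. There is a single-path algorithm that makes $O(NT\kappa^5/\epsilon)$ calls and, with probability at least $1-\delta$, returns a model in $G^\epsilon$. Its length is less than $3T$, and less than $2T$ if the learner is centered.*

*Proof* Take $w$ from Lemma 2, and fix the internal randomness of the strategy so that the conclusion of the lemma still holds. Let $U(h_1,\dots,h_j)$ be the probability that the strategy, continued from these answers, ends with $\sum_iw_ih_i\in G^{\epsilon/3}$. Initially $U>b^{-T}$.

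Put $B=4b$, $R=T\ln B$ and $\eta=\epsilon/(6\sqrt T\,r_R)$. Use the levels for $S=\{\eta^2\}$, and put $p_0=1/(30BJ)$.

We feed the strategy *virtual* answers $\tilde h_1,\dots,\tilde h_N$. Suppose its $j$th call has law $\mathcal N(\mu,K)$. If $w_j=0$, sample from this law privately, without calling the learner, until a value is found that does not decrease $U$. Such values have positive probability, because $U$ is preserved on average.

If $w_j\ne0$, let $f(z)=U(\tilde h_1,\dots,\tilde h_{j-1},\mu+z)$ and start from $(x,v)=(0,1)$. Then $u(x,v)$ equals the current value of $U$. *Accepting* a real answer $h$ with coefficient $\alpha$ will mean adding $w_j\alpha h$ to the model and $\alpha(h-\mu)$ to $x$. As long as $u(x,v)\ge e^{-R}$, some term in Lemma 1 is at least $p_0$. So one of two moves is available.

*Gain.* For some level $v'>\eta^2$, adding $\sqrt{v-v'}\,Z$ and passing to $v'$ multiplies $u$ by at least $B$ with probability at least $p_0$. Choose real numbers with
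$$\alpha_1+\alpha_2=\sqrt v-\sqrt{v'},\qquad\alpha_1^2+\alpha_2^2=v-v'.$$
They exist because $(\sqrt v-\sqrt{v'})^2\le2(v-v')$. The sum $\alpha_1Z_1+\alpha_2Z_2$ has the law of $\sqrt{v-v'}\,Z$. Hence, with probability at least $p_0/2$, the value of $Z_1$ leaves a conditional success probability of at least $p_0/2$. Call the learner until such a first answer appears, and accept it with coefficient $\alpha_1$. Then call until a successful second answer appears, accept it with coefficient $\alpha_2$, and set $v=v'$. For a centered learner, use instead one answer with coefficient $\sqrt{v-v'}$.

*Finish.* Adding $\sqrt{v-\eta^2}\,Z$ and passing to $\eta^2$ retains half of $u$ with probability at least $p_0$. Accept one such answer with coefficient $\sqrt{v-\eta^2}$. At the new $x$, provided $u(x,\eta^2)\ge e^{-R}$, inequality (2) gives
$$\mathbb E[f(x+\eta Z);\|Z\|_\infty\le r_R]\ge u(x,\eta^2)/2.$$
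Sample privately a vector $z$ with $\|z\|_\infty\le r_R$ and $f(x+\eta z)\ge u(x,\eta^2)/2$. Set $\tilde h_j=\mu+x+\eta z$ and proceed to call $j+1$.

There are at most $T$ finishes, and each loses a factor of at most 4. After $g$ gains the potential therefore exceeds $b^{-T}4^{-T}B^g=B^{g-T}$. So it stays above $e^{-R}$, as both moves require. Since it is at most 1, we have $g<T$. The length is at most $T+2g$, or $T+g$ in the centered case.

For a non-centered learner, the coefficients used for call $j$ telescope to $1-\sqrt v+\sqrt{v-\eta^2}\in[1-\eta,1]$, where $v$ is the value before the finish. In either case the real contribution differs from $w_j\tilde h_j$ by at most $|w_j|\eta(1+r_R)$ in each score. As $\|w\|_1\le2\sqrt T$, the total difference is at most $2\epsilon/3$. The final value of $U$ is a positive indicator, so $\sum_jw_j\tilde h_j\in G^{\epsilon/3}$ and the real model lies in $G^\epsilon$.

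Finally, allow $\lceil2p_0^{-1}\ln(3T/\delta)\rceil$ calls for each acceptance. The failure probability is at most $\delta$, and $J=O(T\kappa^3)$ gives the stated number of calls. □

### 3.2 An example with line-search weights

The weights of BoostingPath are essential. If weights come from line search, even a complete boosting tree can miss all short models.

Fix $0<\sigma<1$ and let $n$ be large and even. Let the scores be independent and centered, with variance $\sigma^2$ on the first half of the instances and 1 on the second. The labels $y$ equal $\sigma$ on the first half and 0 on the second. We want $\|y-x\|_2\le\|y\|_2/2$, using $n^2$ calls.

Let $f$ indicate the cube $\|x-y\|_\infty\le\sigma/8$, so that $u(0,1)\ge(\sigma/20)^n$. Apply Theorem 1 with base $\sqrt n$, $\delta=1/n$, one checkpoint and $\eta=\sigma/(8r_R)$. By (2) the output is within $\sigma/4$ of $y$ in every score, which meets the goal. Its length is at most $1+2n\ln(20/\sigma)/\ln n$.

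Now take any sequence from the same $n^2$ answers, repetitions allowed, whose weights $\alpha_i$ come from least-squares line search, with or without shrinkage. With probability tending to one, all answers satisfy $\|h\|_2^2\ge n/4$ and $\langle h,y\rangle^2\le6\sigma^2\|y\|_2^2\ln n$. Each step lowers the squared error by at least $\alpha_i^2\|h_i\|_2^2$, so $\sum_i\alpha_i^2\le4\|y\|_2^2/n$.

The goal requires $\langle x,y\rangle\ge\|y\|_2^2/2$. By the Cauchy–Schwarz inequality, the length is then at least $n/(96\sigma^2\ln n)$. The ratio of the two lengths is unbounded as $\sigma\to0$.

### 3.3 Implementation

Theorems 2 and 3 count calls, and $u$ can be hard to evaluate. Deterministic learners satisfy Assumption 1, so Theorem 3 has no general efficient version unless the worst-case pruning problem is tractable.

Theorem 2 is efficient when $G^{\epsilon/3}$ is convex and has a polynomial-time separation oracle. This includes every explicitly given polyhedral target, such as one defined by pairwise ranking margins. In that case $u$ is the standard Gaussian measure of a convex set.

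Only values above $e^{-R}/8$ matter, so the set can be intersected with a ball of radius $O(\sqrt{n+R})$. The ellipsoid method then either certifies that its measure is too small or rounds it (Grötschel et al. 1988). In the second case, log-concave integration estimates the measure within any constant factor in randomized polynomial time (Lovász and Vempala 2006).

Such estimates suffice. The proof of Theorem 1 only needs step (b) to accept ratios of at least $4t$ and to reject ratios below $t$. The pair $(a,\rho)$ is found among polynomially many values, because $a\in s\mathbb Z$ and $\rho^2\in s^2\mathbb Z$, and doubling $b$ absorbs the estimation error in this choice. The number of arithmetic operations is thus polynomial in $n$, $N$, $1/\epsilon$, $\ln(1/\delta)$ and the description of the target.

## 4 Lower bounds

A *tree search* starts from the empty model. In each step it chooses an existing model $x$ and a constraint, receives a fresh answer $h$, chooses any weight $\alpha$, and adds the child $x+\alpha h$. It may know the learner and use unlimited computation. BoostingTree and all single-path algorithms are tree searches.

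**Theorem 4** *Fix $0<\zeta<1/10$, and consider one of the following classes of learners satisfying Assumption 1:*

*(a) fixed learners, with $\gamma=2$;*

*(b) centered learners, with $\gamma=2$;*

*(c) all learners, with $\gamma=3$.*

*For every large $T$ and $N=T\lceil T^{3/\zeta}\rceil$, there are a learner in the class, an $(N,T)$-attainable target $G$, and a tolerance $\epsilon\ge1/T$ with the following property. Any tree search with at most $N^{1+\zeta}$ calls creates a model in $G^\epsilon$ of length less than $(1-9\zeta)\gamma T$ with probability $o(1)$ as $T\to\infty$. In case (a), $G$ is convex and $\epsilon$ depends only on $\zeta$.*

In these instances $n$ is polynomial in $T$ and $N^\zeta\ge T^3$, so for fixed $\delta$ the algorithms of Sect. 3.1 stay within the budget. Write $W=\lceil T^{3/\zeta}\rceil$. The search makes at most $W^{1+2\zeta}$ calls.

Attainability will follow from a second moment bound. Take $T$ groups of $W'$ answers each, and call a choice of one answer per group a *transversal*. Suppose each transversal is good with probability $P>0$, and two transversals with exactly $j$ common answers are both good with probability at most $\lambda^jP^2$. The fraction of such pairs is at most $\binom Tj(W')^{-j}$. So the number $X$ of good transversals satisfies
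$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge(1+\lambda/W')^{-T}.\tag{4}$$

### 4.1 A fixed learner with nonzero mean

The first target demands a large mean and an accurate cancellation of noise. A path needs about $T$ hypotheses for the mean, and about $T$ more, with small weights, for the cancellation.

*Proof of Theorem 4(a)* Let $\epsilon$ be sufficiently small in terms of $\zeta$. Let $\pi_\epsilon\in[\epsilon/2,\epsilon]$ be the standard Gaussian measure of $[-\epsilon,\epsilon]$. Put
$$d=\Big\lfloor\frac{(1-\zeta)T\ln W}{\ln(1/\pi_\epsilon)}\Big\rfloor,\qquad d'=T^3.$$
The learner returns $(1,g,g')$, where $g\in\mathbb R^d$ and $g'\in\mathbb R^{d'}$ are independent standard Gaussian vectors. The target is
$$G=\{\sqrt T\}\times[-\epsilon,\epsilon]^d\times\{y':\|y'\|_2\le(1+\epsilon)\sqrt{d'}\}.$$

With probability $1-o(1)$, all squared norms and inner products of the vectors $g'$ are within $O(\sqrt{d'\ln T})=o(d'/T)$ of their means. Every combination of at most $2T$ answers then satisfies
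$$\Big\|\sum_i\alpha_ig_i'\Big\|_2^2=(1+o(1))\,d'\,\|\alpha\|_2^2.\tag{5}$$

*Attainability.* Split the $N$ answers into $T$ groups of $W$, and give each transversal the weights $T^{-1/2}$. By (5), only the middle block needs attention. It lies in the cube with probability $P=\pi_\epsilon^d\ge W^{-(1-\zeta)T}$.

We check (4) with $\lambda=W^{1-\zeta/2}$. Let $\varrho=j/T$ and $\varrho_0=(1-\zeta)/(1-\zeta/2)$. If $\varrho\ge\varrho_0$, the joint probability is at most $P\le\lambda^jP^2$.

If $\varrho<\varrho_0$, the bivariate normal density with correlation $\varrho$ is, on $[-1,1]^2$, at most $\exp(2\varrho/(1-\varrho_0^2))$ times the product density. The joint probability is then at most $\exp(2\varrho d/(1-\varrho_0^2))P^2$, which is at most $\lambda^jP^2$ for small $\epsilon$. Since $T\lambda/W\to0$, the target is attainable.

*Tree search.* Each $g$ is independent of the middle block $y$ of its parent. By a union bound, with probability $1-o(1)$ every call has $\|g\|_2^2\ge(1-\zeta)d$ and $\langle g,y\rangle^2\le2(1+3\zeta)\|y\|_2^2\ln W$. Hence
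$$\langle g,y\rangle^2\le\theta\|g\|_2^2\|y\|_2^2,\qquad\theta=\frac{2(1+3\zeta)\ln W}{(1-\zeta)d}.$$
For every $\alpha$, it follows that
$$\|y+\alpha g\|_2^2\ge(1-\theta)\|y\|_2^2,\qquad\|y+\alpha g\|_2^2\ge(1-2\theta)\|y\|_2^2+\alpha^2d/4.\tag{6}$$

Consider a path of length $L\le2T$ that ends in $G^\epsilon$, with middle blocks $y_0,\dots,y_L$. Then $\|y_L\|_2^2\le4\epsilon^2d$ and $\sum_i\alpha_i\ge\sqrt T-\epsilon$. By (5), also $\|\alpha\|_2\le1+3\epsilon$.

Let $k=\min(L,\lfloor(1-6\zeta)T\rfloor)$. Sum the second inequality of (6) over the last $k$ steps, and use the first to bound $\|y_{L-j}\|_2^2$ by $(1-\theta)^{-j}\|y_L\|_2^2$. This gives
$$\frac d4\sum_{i>L-k}\alpha_i^2\le\|y_L\|_2^2+2\theta\sum_{j=1}^k\|y_{L-j}\|_2^2\le8\epsilon^2d\,(1-\theta)^{-k}.$$
By the choice of $d$,
$$(1-\theta)^{-k}\le(1+o(1))(2/\epsilon)^{2\chi},\qquad\chi=\frac{(1-6\zeta)(1+3\zeta)}{(1-\zeta)^2}<1.$$
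For small $\epsilon$ we obtain $\sum_{i>L-k}\alpha_i^2\le\zeta^2$, so the last $k$ weights sum to at most $\zeta\sqrt T$.

The other weights must sum to at least $(1-\zeta)\sqrt T-\epsilon$. By the Cauchy–Schwarz inequality, $L-k\ge(1-3\zeta)T$. In particular $k<L$, so $k=\lfloor(1-6\zeta)T\rfloor$ and $L\ge(2-9\zeta)T-1$. □

### 4.2 Learners with several constraints

Here each constraint controls its own block of scores, and the blocks must jointly spell a codeword. Hindsight finds a codeword with one hypothesis per block. A path commits to its codeword early, and must then assemble almost every block from several hypotheses.

*Proof of Theorem 4(b) and (c)* There are $T$ constraints and $T$ blocks. In case (c), constraint $c$ returns $(1,g)$ in block $c$ and zero elsewhere, where $g\in\mathbb R^T$ is standard Gaussian. In case (b) the leading 1 is omitted, here and in the target. Let $\epsilon=1/T$.

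Choose $q=2^\beta$ with $W^{1+3\zeta}\le q<2W^{1+3\zeta}$, so that $\beta=\Theta(\ln T)$. The *symbol* of $g$ is the sign pattern of its first $\beta$ entries, viewed as an element of $\mathbb F_q$. Call $g$ *clean* if these entries have absolute value at least $\beta^{-2}$ and $|\,\|g\|_2/\sqrt T-1|\le T^{-1/3}$.

Take a Reed–Solomon code over $\mathbb F_q$ of length $T$ and dimension $k=\lceil4\zeta T\rceil$. Any values at any $k$ positions extend to exactly one codeword. The target consists of the vectors with blocks $T^{-1/2}(1,g_c)$, where all $g_c$ are clean and their symbols form a codeword.

*Attainability.* Call each constraint $W$ times. With probability $1-o(1)$, each yields at least $W'=\lceil W/2\rceil$ clean answers. Keep the first $W'$. Cleanliness depends only on absolute values, so their symbols are independent and uniform.

A transversal is a codeword with probability $P=q^{k-T}$. Two transversals with $j$ common answers are both codewords with probability $q^{\max(0,j-k)}P^2\le\lambda^jP^2$, where $\lambda=q^{1-4\zeta}\le2W^{1-\zeta}$. So the bound (4) tends to one.

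*Tree search.* With probability $1-o(1)$, all answers have $\|g\|_\infty=O(\sqrt{\ln T})$, and all squared norms and inner products of the vectors $g$ are within $T^{2/3}$ of their means.

Consider a model in $G^\epsilon$, and the codeword of a point of $G$ within distance $\epsilon$ of it. Call a constraint *cheap* if the model uses it fewer than $\gamma$ times. We claim that each cheap constraint has an answer that *matches*, meaning that $g$ or $-g$ has the symbol required by the codeword.

In case (b), the block multiplied by $\sqrt T$ is a multiple of a single $g$ and lies within $T^{-1/2}$ of a clean vector. This proves the claim.

In case (c), let the weights be $a_1/\sqrt T$ and $a_2/\sqrt T$, with $|a_2|\le|a_1|$ and possibly $a_2=0$. The leading coordinate and the norm give
$$a_1+a_2=1+O(T^{-1/3}),\qquad a_1^2+a_2^2=1+O(T^{-1/3}).$$
Thus $a_1a_2=O(T^{-1/3})$, and so $a_2=O(T^{-1/3})$. The second answer changes each rescaled entry by $o(\beta^{-2})$, so the first answer matches.

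Suppose now that a model in $G^\epsilon$ of length at most $3T$ has $2k$ cheap constraints. Its path contains $2k$ matching answers with distinct constraints. To describe them, specify the call that produced the $k$th one, and the positions and signs of the first $k$ on the path to it. There are at most $W^{1+2\zeta}(6T)^k$ choices, and each determines the codeword at the time of that call.

The other $k$ answers come from later calls, which can be chosen in at most $W^{(1+2\zeta)k}$ ways. Each matches with conditional probability $2/q$. The total probability is therefore at most
$$W^{1+2\zeta}\big(12TW^{1+2\zeta}/q\big)^k\le W^{1+2\zeta}(12/T^2)^k=o(1).$$
Outside these events the length is at least $\gamma(T-2k)\ge(1-9\zeta)\gamma T$. □

### 4.3 Discussion

The upper bounds rely on the fact that a Gaussian hypothesis can be split into smaller ones of the same kind. Some such assumption is necessary.

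Let $e_1,\dots,e_d\in\{-1,1\}^d$ be orthogonal, and let the learner return $(1,\pm e_i)$ with a uniform index and sign. For large $d$, any $N=\lceil3\sqrt d\rceil$ calls contain an opposite pair with probability above $1/2$. So the target $\{(1,0)\}$ is $(N,2)$-attainable.

Fix $\epsilon$. With probability $1-o(1)$, a tree search with $o(N^2)$ calls repeats no index on any path of length at most $\epsilon^{-2}$. Such a path can end in $G^\epsilon$ only if $\epsilon\ge\|\alpha\|_2\ge(1-\epsilon)/\sqrt L$. Hence $L\ge(1-\epsilon)^2/\epsilon^2$, and no constant factor holds for general learners.

For Gaussian learners, the results separate two ingredients of BoostingTree. Backtracking does not improve the worst-case factors in Table 1, since a single path already attains them. The choice of weights, in contrast, can change the length by an unbounded factor (Sect. 3.2).

## 5 Conclusions

For Gaussian weak learners with known distributions, adaptive search, pruning and refitting together shorten a model by at most a factor of three relative to a single boosting sequence. This holds for every target, provided the sequence is allowed a score error $\epsilon$ and $\tilde O(T/\epsilon)$ times as many calls. The factor is asymptotically two for fixed learners and for centered learners, and one for learners that are both. The factors two and three are optimal among tree searches with $N^{1+o(1)}$ calls.

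Three questions remain. We do not know whether the extra factor $T$ in the number of calls in Theorem 3 is needed. It is also open which non-Gaussian learners, in particular randomly constrained decision trees, admit a constant factor. Finally, Theorem 4 does not cover algorithms that move hypotheses between branches, and an efficient algorithm of that kind might beat the factor two on convex targets.

## References

Addario-Berry, L., & Maillard, P. (2020). The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*, *2*, 77–101.

Flamich, G., Havasi, M., & Hernández-Lobato, J. M. (2020). Compressing images by encoding their latent representations with relative entropy coding. In *Advances in neural information processing systems 33*.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic differential systems: filtering and control*. Berlin: Springer.

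Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*, *121*, 256–285.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Berlin: Springer.

Kocsis, L., György, A., & Bán, A. N. (2013). BoostingTree: parallel selection of weak learners in boosting, with application to ranking. *Machine Learning*, *93*, 293–320.

Lovász, L., & Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In *Proceedings of FOCS* (pp. 57–68).

Margineantu, D. D., & Dietterich, T. G. (1997). Pruning adaptive boosting. In *Proceedings of ICML* (pp. 211–218).

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, *12*, 211–227.

Nock, R. (2002). Inducing interpretable voting classifiers without trading accuracy for simplicity: theoretical results, approximation algorithms, and experiments. *Journal of Artificial Intelligence Research*, *17*, 137–170.

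Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'analyse fonctionnelle 1980–1981*. École Polytechnique.

Reeves, G., & Venkataramanan, R. (2026). Lossy compression via sparse regression codes: generalized construction and finite-length bounds. arXiv:2608.14494.

Schapire, R. E. (2001). Drifting games. *Machine Learning*, *43*, 265–291.

Shalev-Shwartz, S., Srebro, N., & Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, *20*, 2807–2832.

Tamon, C., & Xiang, J. (2000). On the boosting pruning problem. In *Proceedings of ECML* (pp. 404–412).

Theis, L., Salimans, T., Hoffman, M. D., & Mentzer, F. (2022). Lossy compression with Gaussian diffusion. arXiv:2206.08889.

Venkataramanan, R., Sarkar, T., & Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, *60*, 3265–3278.

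Yamakawa, T., & Zhandry, M. (2022). Verifiable quantum advantage without structure. In *Proceedings of FOCS*.
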